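\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informal}{Theorem}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lloyd}{\mathrm{Lloyd}}

\title{Optimal rates of convergence for local optima of \textit{k}-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that locally optimal $k$-means clusterings of a sample become stationary for the underlying distribution at the best possible rate, up to logarithms, in every dimension. Take $n$ draws from any distribution on the unit ball. If the empirical cost cannot be lowered by moving one center a distance of at most $1/\log n$, then the gradient of the population cost is $\widetilde O(\sqrt{k/n})$. No density, separation or margin condition is assumed. We also give a polynomial-time variant of Lloyd's method whose gradient has Euclidean norm $\widetilde O(\sqrt{k/n})$, and which keeps this guarantee along a stream by replaying past data. The standard dimension-free guarantees, for online $k$-means and even for exact empirical minimization, decay only as $n^{-1/4}$. Ordinary fixed points of Lloyd's method have no dimension-free guarantee at all.
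\end{abstract}

\tableofcontents

\section{Introduction}

In practice, $k$-means clustering is done by local search, most often by the method of \citet{lloyd}. The data are usually a sample from a distribution $p$, and it is $p$ that we want to cluster. Since global minimization is intractable, a natural goal is a stationary point of the $k$-means cost $f$ of $p$: a tuple of centers, each of which is the mean under $p$ of its own Voronoi cell.

\citet{dms} prove that a large family of online algorithms reaches this goal in the limit of infinite data. They leave rates of convergence open. They also recall a question of \citet{pollard}, who asked whether the statistical theory of optimal clusterings extends to the locally optimal ones that algorithms find. We study a quantitative question that underlies both:
\begin{quotation}
\noindent\emph{How many draws from $p$ are needed to find good centers at which the gradient of $f$ is at most $\epsilon$, and can local search find them?}
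\end{quotation}

\paragraph{A motivating example}
The obvious approach is to store $n$ points and run Lloyd's method until it stops. The gradient of the empirical cost $f_n$ is then zero. In high dimension this says nothing about $p$. Each sample point pulls its own center slightly toward itself, and that pull can hold in place a partition which fresh points do not follow. Proposition~\ref{prop:fail} gives a strict local minimum of $f_n$, with two centers, whose population gradient stays of constant size as $n$ and the dimension grow.

\paragraph{Challenges to analysis}
The example rules out dimension-free uniform convergence of gradients. There are two standard ways around this, and each loses a square root. One is to use every point only once, as online $k$-means does. The usual analysis of stochastic gradient descent then gives a gradient of order $n^{-1/4}$. The other is to minimize $f_n$ exactly. The excess cost is then of order $n^{-1/2}$, but excess cost $\eta$ only implies a gradient of order $\sqrt\eta$. To do better, we use local optimality to control how much the gradient can overfit.

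\subsection{Main contributions}

\paragraph{Convergence of local optima}
We show that a modest amount of local optimality makes the gradient generalize at the rate $\widetilde O(\sqrt{k/n})$, even when it is measured by the sum of its norms over the $k$ centers (Theorem~\ref{thm:local}). This is optimal in both $k$ and $n$, up to logarithms (Theorem~\ref{thm:lower}). The same theorem compares $f$ with $f_n$ at all distances from a local optimum. For a global empirical minimizer $w$, it says that
\begin{equation}\label{eq:intro}
f(w')\ \ge\ f(w)-\widetilde O\big(\sqrt{k/n}\,\big)\cdot\max_j\|w_j'-w_j\|
\end{equation}
simultaneously for all tuples $w'$ of centers in the unit ball. Taking $w'$ optimal recovers the known bound on the excess cost. Letting $w'$ tend to $w$ gives the new bound on the gradient.

\paragraph{Convergence of an efficient algorithm}
We add one kind of step to Lloyd's method: a center may move along the principal direction of the data near the boundary of its cell. This suffices for the optimal dependence on $n$. The following summarizes Theorem~\ref{thm:alg}.

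\begin{informal}[informal]
Let $p$ be any distribution on the unit ball of $\R^d$. There is an algorithm that processes the first $n$ points of a stream from $p$ in time polynomial in $n$, $k$ and $d$, and whose centers almost surely satisfy
\[
\|\nabla f(W^{(n)})\|_2\le C\sqrt{k/n}\,\log^2 n\qquad\text{for all large } n,
\]
where $C$ is an absolute constant.
\end{informal}

There are two limitations. The algorithm stores its data, and we do not know whether memory $O(kd)$ suffices for this rate. Also, its guarantee is in the Euclidean norm, where our lower bound is of order $1/\sqrt n$. Thus a factor $\sqrt k$ remains open for polynomial-time algorithms.

\subsection{Related work}

Online $k$-means goes back to \citet{macqueen}. \citet{bottou} view it as a gradient method, and \citet{tang} prove rates on finite datasets. The closest work in aim is \citet{dms}, whose setting and quadratic upper bound we use. That bound and the argument of \citet{ghadimi} give the rate $n^{-1/4}$ for a random iterate with a tuned step size. For general smooth nonconvex problems with bounded gradient variance, no stochastic first-order method does better \citep{arjevani}. \citet{pokojovy} give dimension-free iteration bounds for Lloyd's method on the empirical cost. \citet{lederman} show that it can have a great many spurious fixed points in high dimension, by the mechanism that we also use in Proposition~\ref{prop:fail}.

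Statistical work since \citet{pollard} has concentrated on the excess cost of global minimizers. The dimension-free rate is $\sqrt{k/n}$ up to logarithms \citep{bartlett,biau,fefferman}; see also the recent preprint \citep{optimal}. Faster rates hold under margin conditions on $p$ \citep{levrard}.

Uniform convergence of gradients is studied by \citet{mei} for smooth losses and by \citet{davis} for weakly convex ones. The $k$-means loss is neither. The closest work in method is \citet{foster}. They show that dimension-free uniform convergence of gradients fails for nonsmooth losses, and recover it under a margin assumption. We derive the margin condition that we need from local optimality. To our knowledge, no dimension-free gradient bound faster than $n^{-1/4}$ was known for $k$-means without further assumptions on $p$.

Several ingredients have precedents. Lemma~\ref{lem:move} quantifies the principle that good clusterings keep mass off their boundaries \citep{graf,telgarsky}. Our spectral step resembles the splitting test in deterministic annealing \citep{rose}. Lemma~\ref{lem:cover} composes Maurey's sampling argument \citep{pisier} with the perceptron argument \citep{novikoff}, an instance of the multiplicativity of entropy numbers \citep{carl}. We use a one-sided form of chaining with brackets \citep{ossiander}, symmetrization for sample-dependent classes \citep{shawe}, and a self-normalized inequality in the style of \citet{bercu}.

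\section{Preliminaries}

Let $p$ be a Borel probability measure on the closed unit ball $B\subset\R^d$. Other radii follow by scaling. Let $X_1,\dots,X_n$ be independent draws from $p$, with $n\ge3$. We write $\E$ for expectation under $p$, $\E_n$ for the sample average, and $K_n$ for the convex hull of the sample. For a tuple $v=(v_1,\dots,v_k)\in\R^{k\times d}$, put
\[
\|v\|_1=\sum_j\|v_j\|,\qquad \|v\|_2=\Big(\sum_j\|v_j\|^2\Big)^{1/2},\qquad \|v\|_\infty=\max_j\|v_j\|.
\]
The letter $C$ denotes absolute constants.

\subsection{The \textit{k}-means problem}

For centers $w\in\R^{k\times d}$, define
\[
\ell_j(w,x)=\tfrac12\|x-w_j\|^2,\qquad \ell(w,x)=\min_j\ell_j(w,x),\qquad m_j(w,x)=\ell_j(w,x)-\ell(w,x).
\]
If $x$ and the centers lie in $B$, then $0\le m_j\le2$. The population and empirical costs are $f(w)=\E\,\ell(w,X)$ and $f_n(w)=\E_n\,\ell(w,X)$.

Let $a(x)$ be the index of a center nearest to $x$. Let $P_j(w)$ and $M_j(w)$ be the mass and the mean of the cell $\{a=j\}$. We define
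\[
\nabla_jf(w)=\E\big[(w_j-X)\mathbf 1\{a(X)=j\}\big]=P_j(w)\,\big(w_j-M_j(w)\big),
\]
and define $\nabla f_n$ in the same way from the sample. If $p$ has a density and the centers are distinct, this is the gradient of $f$ \citep{dms}. In general it depends on how ties are broken, and our results hold for every measurable rule. Note that $\|\nabla f(w)\|_1$ is the average distance by which one step of Lloyd's method on $p$ moves the center of a random point.

Moving the centers while keeping the assignment gives
\begin{equation}\label{eq:quad}
f(w+v)\le f(w)+\ip{\nabla f(w)}{v}+\tfrac12\sum_jP_j(w)\|v_j\|^2,
\end{equation}
and likewise for $f_n$.

\subsection{Local optima and thin boundaries}

\begin{definition}[Local optimum]
Let $r>0$. A tuple $w\in K_n^k$ is an \emph{$r$-local optimum} if $f_n(w)$ cannot be lowered by moving a single center a distance of at most $r$.
\end{definition}

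Projection onto $K_n$ does not increase $f_n$, so $K_n^k$ contains a global empirical minimizer. Such a minimizer is an $r$-local optimum for every $r$.

For $t>0$, the \emph{boundary layer} of center $j$ is the set of points for which $j$ and some other center are both within $t$ of being best:
\[
L_j(t)=\{x: m_j(w,x)\le t\text{ and }m_i(w,x)\le t\text{ for some }i\ne j\}.
\]
Given a direction $u\in\R^{k\times d}$, let
\[
Y_t(x)=\max\big\{|\ip{u_j}{x-w_j}|\ :\ j\text{ such that }x\in L_j(t)\big\},
\]
where an empty maximum is zero. This is non-decreasing in $t$.

\begin{definition}[Thin boundaries]
The pair $(w,u)$ is \emph{$A$-thin} if $\E_nY_t^2\le At$ for all $t\ge1/n$.
\end{definition}

Thinness is a property of the sample alone. It allows many points near a boundary, provided that they have small spread in the direction $u$.

\section{Main Results}

Fix a failure probability $\beta\in(0,1)$, and write
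\[
\epsilon_n(A)=\log n\cdot\sqrt{\frac{A\,\big(k\log n+\log(1/\beta)\big)}{n}}.
\]

\subsection{Convergence of local optima}

Our main tool says that, where boundaries are thin, the population cost falls at most slightly faster than the empirical cost.

\begin{theorem}[Generalization at thin boundaries]\label{thm:thin}
Fix $A\ge1$. With probability at least $1-\beta$, the following hold for all $w\in K_n^k$ and all $u$ with $\|u\|_\infty\le1$.
\begin{enumerate}
\item[(i)] Let $0<\rho\le2$. If $(w,u)$ is $A$-thin, or if $\rho\ge1$, then
\[
f(w)-f(w+\rho u)\le f_n(w)-f_n(w+\rho u)+C\epsilon_n(A)\,\rho.
\]
\item[(ii)] If $(w,u)$ is $A$-thin, then $\ip{\nabla f_n(w)-\nabla f(w)}{u}\le C\epsilon_n(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Up to sign, the derivative of the loss in direction $u$ is $\ip{u_{a(x)}}{x-w_{a(x)}}$. By thinness, we know this function to within about $\delta$ in the sample $L^2$ norm once we know each $\ip{u_j}{x-w_j}$ to within $\delta$ and each $m_j$ to within $\delta^2$. Describing a general linear function to within $\delta^2$ takes about $\delta^{-4}$ bits. But the centers lie in the convex hull of the data, and for such vectors about $\delta^{-2}$ bits suffice. Hence the derivatives have entropy $\widetilde O(k\delta^{-2})$, as a linear class does. Section~\ref{sec:gen} gives the full proof.
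\end{proof}

\begin{theorem}[Convergence of local optima]\label{thm:local}
Fix $r>0$ and let $\epsilon=C\epsilon_n(\log n+1/r)$. With probability at least $1-\beta$, every $r$-local optimum $w$ satisfies
\[
\|\nabla f(w)\|_1=\sum_jP_j(w)\,\|w_j-M_j(w)\|\le\epsilon,
\]
and, for all $w'\in B^k$,
\[
f(w')-f(w)\ge f_n(w')-f_n(w)-\epsilon\,\|w'-w\|_\infty.
\]
\end{theorem}

For $r\ge1/\log n$ and $\beta=n^{-2}$, we have $\epsilon=O(\sqrt{k/n}\,\log^2n)$. The second inequality says that a move which does not help on the sample can help on $p$ by at most $\epsilon$ times its length. It includes \eqref{eq:intro}.

\begin{proof}[Proof sketch]
If the points in a boundary layer are widely spread along some direction, a small move of the center in that direction lets many of them switch clusters at a profit. So local optima are thin in every direction. Section~\ref{sec:cost} proves this, and Section~\ref{sec:localproof} completes the argument.
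\end{proof}

\subsection{Convergence of a spectral Lloyd's algorithm}

We do not know how to test $r$-local optimality efficiently in high dimension. However, thinness in directions with $\|u\|_2\le1$ follows from eigenvalue bounds, and these can be enforced.

Let $\Lloyd(w)$ be the result of one step of Lloyd's method on the sample: each center moves to the mean of its cluster, or to any sample point if its cluster is empty. Then $\Lloyd(w)\in K_n^k$. If $q_j\le1$ is the fraction of the sample in cluster $j$, then
\begin{equation}\label{eq:lloyd}
f_n(w)-f_n(\Lloyd(w))\ \ge\ \sum_{j:\,q_j>0}\frac{\|\nabla_jf_n(w)\|^2}{2q_j}\ \ge\ \frac12\|\nabla f_n(w)\|_2^2.
\end{equation}
Let $\mathcal T=\{2^i/n:i\ge0\}\cap(0,2)$, and define
\[
\Sigma_{j,t}=\E_n\big[(X-w_j)(X-w_j)^\top\mathbf 1\{X\in L_j(t)\}\big].
\]

\begin{center}
\begin{minipage}{0.92\textwidth}
\hrulefill

\textbf{Algorithm} \textit{spectral Lloyd's}

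\textbf{Initialize:} any $w=w^0\in K_n^k$.
\begin{enumerate}
\item Start a list of candidates with $\Lloyd(w)$.
\item For each center $j$ and each $t\in\mathcal T$, find a unit vector $e$ with $e^\top\Sigma_{j,t}e\ge\frac12\|\Sigma_{j,t}\|_{\mathrm{op}}$. For each $\gamma\in\{2^i\sqrt t:i\ge1\}\cap(0,2]$, let $w^\pm$ be $w$ with $w_j$ replaced by $w_j\pm(4t/\gamma)e$, and add $\Lloyd(w^+)$ and $\Lloyd(w^-)$ to the list.
\item If some candidate has empirical cost below $f_n(w)-n^{-2}$, move to it and return to step 1. Otherwise output $w$.
\end{enumerate}
\hrulefill
\end{minipage}
\end{center}

On a stream, set $W^{(k)}=(X_1,\dots,X_k)$. For $n>k$, obtain $W^{(n)}$ by running the algorithm on $X_1,\dots,X_n$, starting from $W^{(n-1)}$.

\begin{theorem}[Convergence of spectral Lloyd's]\label{thm:alg}
The algorithm makes at most $2n^2$ moves and uses a number of arithmetic operations polynomial in $n,k,d$. With probability at least $1-\beta$, for every initialization $w^0\in K_n^k$, its output satisfies
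\[
\|\nabla f(w)\|_2\le C\epsilon_n(\log n)\qquad\text{and}\qquad f(w)\le f(w^0)+C\epsilon_n(\log n).
\]
On a stream it makes at most $2n^2$ moves in total by time $n$, and almost surely $\|\nabla f(W^{(n)})\|_2\le C\sqrt{k/n}\,\log^2n$ for all large $n$.
\end{theorem}

The initialization may depend on the sample, so the output inherits the cost guarantee of any seeding method, up to the stated error. The proof is in Section~\ref{sec:alg}.

\subsection{Lower bounds}

A small gradient by itself can be obtained by leaving all but one cluster empty. A lower bound involving $k$ must therefore ask something of the cost. It is enough to ask that the excess cost be below a constant.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge k$ and $d\ge k+1$. For every possibly randomized estimator $w$, there is a distribution on $B$ for which, with probability at least $1/3$,
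\[
f(w)>\min f+c\qquad\text{or}\qquad\|\nabla f(w)\|_1\ge c\sqrt{k/n}.
\]
In the second case, also $\|\nabla f(w)\|_2\ge c/\sqrt n$.
\end{theorem}

Finally, Theorem~\ref{thm:local} needs some lower bound on the radius $r$.

\begin{proposition}[Fixed points need not generalize]\label{prop:fail}
Let $k=2$, let $n$ be even, and let $d=n^3+1$. There is a distribution on $B$ such that, with probability tending to one, Lloyd's method on the sample has a fixed point $w$ that is a strict local minimum of $f_n$ and satisfies $\|\nabla f(w)\|_1\ge\frac14-O(1/n)$.
\end{proposition}

Both are proved in Section~\ref{sec:lower}.

\section{Analysis of the empirical cost}\label{sec:cost}

This section is deterministic. Fix $w\in K_n^k$, and let $q_j$ be the fraction of the sample assigned to center $j$.

\begin{lemma}[Moving one center]\label{lem:move}
Let $\|e\|\le1$, $t>0$ and $\gamma\ge2\sqrt t$. Let $\theta$ be the fraction of sample points $x$ with $x\in L_j(t)$ and $|\ip{e}{x-w_j}|\ge\gamma$. Let $w^\pm$ be $w$ with $w_j$ replaced by $w_j\pm(4t/\gamma)e$. Then
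\[
\frac{f_n(w^+)+f_n(w^-)}2\le f_n(w)+\frac{8q_jt^2}{\gamma^2}-\frac{\theta t}2.
\]
\end{lemma}

\begin{proof}
Put $\eta=4t/\gamma$, so that $\eta\gamma=4t$ and $\eta^2\le4t$. With $y=\ip e{x-w_j}$, we have
\[
\ell_j(w^\pm,x)=\ell_j(w,x)\mp\eta y+\tfrac12\eta^2\|e\|^2.
\]
First keep every point in its old cluster. The linear terms cancel when we average over the two signs, so the average cost is at most $f_n(w)+q_j\eta^2/2=f_n(w)+8q_jt^2/\gamma^2$.

It remains to show that each point $x$ counted by $\theta$ saves at least $t$ by switching clusters, for one of the two signs. Suppose $a(x)=j$. For one sign, $\ell_j(w^\pm,x)\ge\ell(w,x)+4t$, while another center has loss at most $\ell(w,x)+t$. Suppose instead that $a(x)\ne j$. For one sign,
\[
\ell_j(w^\pm,x)\le\ell(w,x)+t-4t+2t=\ell(w,x)-t.\qedhere
\]
\end{proof}

\begin{lemma}[Local optima are thin]\label{lem:localthin}
Let $w$ be an $r$-local optimum. Then $\nabla f_n(w)=0$. Moreover, for every $u$ with $\|u\|_\infty\le1$, the pair $(w,u)$ is $A$-thin with $A=4+8/r+16\log n$.
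\end{lemma}

\begin{proof}
If $\nabla_jf_n(w)\ne0$, then by \eqref{eq:quad} a small move of $w_j$ lowers $f_n$. This proves the first claim.

Fix $t\ge1/n$ and put $\gamma_0=\max\{2\sqrt t,\,4t/r\}$. For $\gamma\ge\gamma_0$, the moves in Lemma~\ref{lem:move} with $e=u_j$ have length at most $r$. Neither lowers the cost, so $\theta\le16q_jt/\gamma^2$. Summing over $j$ gives
\[
\E_n\mathbf 1\{Y_t\ge\gamma\}\le16t/\gamma^2\qquad\text{for }\gamma\ge\gamma_0.
\]
Since $Y_t\le2$ and $2/\gamma_0\le\sqrt n$,
\[
\E_nY_t^2=\int_0^2 2\gamma\,\E_n\mathbf 1\{Y_t\ge\gamma\}\,d\gamma\le\min\{\gamma_0,2\}^2+16t\log n.
\]
Finally, $\min\{\gamma_0,2\}^2\le\max\{4t,\,8t/r\}$.
\end{proof}

\section{Analysis of the generalization error}\label{sec:gen}

Fix $A\ge1$. Call a triple $(w,u,\rho)$ \emph{admissible} for a sample if $w\in K_n^k$, $\|u\|_\infty\le1$, $0<\rho\le2$, and either $(w,u)$ is $A$-thin or $\rho\ge1$. To such a triple we attach the difference quotient
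\begin{equation}\label{eq:F}
F(x)=\frac{\ell(w,x)-\ell(w+\rho u,x)}\rho=\max_j\big(h_j(x)-\kappa\,m_j(x)\big),
\end{equation}
where
\[
\kappa=1/\rho,\qquad m_j(x)=m_j(w,x),\qquad h_j(x)=\ip{u_j}{x-w_j}-\tfrac12\rho\|u_j\|^2.
\]
On $B$ we have $-3\le h_j\le2$. Since $F(x)\ge h_{a(x)}(x)$, also $-3\le F\le2$. Part (i) of Theorem~\ref{thm:thin} asserts that $\E F-\E_nF\le C\epsilon_n(A)$ for all admissible triples.

In the next two lemmas, $Z\subset B$ is a set of at most $2n$ points, and $\delta=2^{-s}$ for an integer $s\ge0$.

\subsection{Covering the convex hull}

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] There is a set of at most $(4n+1)^{1/\delta^2}$ vectors such that, for every $v\in B$, one of them, $\tilde v$, satisfies $\max_{z\in Z}|\ip{v-\tilde v}z|\le\delta$.
\item[(b)] There is a set of at most $(4n+1)^{2/\delta^2}$ vectors such that, for every $v$ in the convex hull of $Z$, one of them, $\tilde v$, satisfies $\max_{z\in Z}|\ip{v-\tilde v}z|\le\delta^2$.
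\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start from $\tilde v=0$. While some $z\in Z$ has $|\ip{v-\tilde v}z|>\delta$, add $\pm\delta z$ to $\tilde v$, using the sign of this inner product. Each step lowers $\|v-\tilde v\|^2$ by more than $2\delta^2-\delta^2=\delta^2$. So the process stops with $\tilde v$ a sum of at most $1/\delta^2$ terms of the form $\pm\delta z$.

(b) Write $v$ as the mean of a random point of $Z$. The average of $1/\delta^2$ independent copies has expected squared distance at most $\delta^2$ from $v$. Hence some average $\bar v$ of $1/\delta^2$ points of $Z$ has $\|v-\bar v\|\le\delta$. There are at most $(2n)^{1/\delta^2}$ such averages. Apply (a) to $(v-\bar v)/\delta$ to get a vector $v'$, and take $\tilde v=\bar v+\delta v'$.
\end{proof}

\subsection{A family of upper bounds of the difference quotients}

\begin{lemma}\label{lem:upper}
Suppose $\delta^2\ge1/n$. There is a family $\mathcal U_\delta$ of functions on $Z$, depending only on $Z$, $k$ and $\delta$, with
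\[
\log|\mathcal U_\delta|\le C_0k\delta^{-2}\log n
\]
for an absolute constant $C_0$, and with the following property. If the sample is contained in $Z$ and $(w,u,\rho)$ is admissible for it, then some $U\in\mathcal U_\delta$ satisfies
\[
U\ge F\ \text{ on all of }Z\qquad\text{and}\qquad\big(\E_n(U-F)^2\big)^{1/2}\le8\sqrt A\,\delta.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} We round the three ingredients of \eqref{eq:F}. All inequalities between functions are on $Z$.

First, $h_j(x)=\ip{u_j}x+c_j$ with $c_j\in[-2,1]$. Approximate $u_j$ using Lemma~\ref{lem:cover}(a) at scale $\delta/4$, and replace $c_j$ by a multiple of $\delta/2$ in $[c_j+\delta/4,\,c_j+3\delta/4]$. This gives a function $\tilde h_j$ with
\[
h_j\le\tilde h_j\le h_j+\delta.
\]

Second, $\ell_j(w,x)-\frac12\|x\|^2=\frac12\|w_j\|^2-\ip{w_j}x$, and $w_j$ lies in the convex hull of $Z$. Approximate the inner product using Lemma~\ref{lem:cover}(b) at scale $\delta/4$, and round $\frac12\|w_j\|^2$ to the nearest multiple of $\delta^2/8$. This determines each $\ell_j$ to within $\delta^2/8$. It therefore determines functions $\hat m_j$ with $|\hat m_j-m_j|\le\delta^2/4$. Let $\tilde m_j$ be $\max\{0,\hat m_j-\delta^2/4\}$ rounded down to a multiple of $\delta^2/2$. Then
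\[
0\le\tilde m_j\le m_j\le\tilde m_j+\delta^2.
\]

Third, let $\tilde\kappa$ be $\min\{\kappa,12/\delta^2\}$ rounded down to a multiple of $\delta$. Define
\[
U=\max_j\,(\tilde h_j-\tilde\kappa\,\tilde m_j),\qquad U^\circ=\max_j\,(h_j-\kappa\,\tilde m_j).
\]
Both are at least $F$. For each center there are at most $(4n+1)^{48/\delta^2}$ choices of the two vectors and $C\delta^{-3}$ choices of the two scalars. There are at most $13\delta^{-3}$ choices of $\tilde\kappa$. Let $\mathcal U_\delta$ consist of the functions $U$ given by all these choices. It has the stated size.

\emph{Comparing $U$ with $U^\circ$.} We claim that $U\le U^\circ+3\delta$. If $\kappa\le12/\delta^2$, this follows from $\kappa-\tilde\kappa\le\delta$ and $\tilde m_j\le2$. Otherwise $\tilde\kappa=12/\delta^2$. An index with $\tilde m_j=0$ then contributes at most $h_j+\delta\le U^\circ+\delta$ to the maximum defining $U$. Any other index has $\tilde\kappa\tilde m_j\ge6$, and so contributes at most $3-6\le F\le U^\circ$.

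\emph{Comparing $U^\circ$ with $F$.} Let $D=U^\circ-F\ge0$. Fix $x$, let $j$ attain the maximum in $U^\circ(x)$, and let $a=a(x)$. From $F\ge h_j-\kappa m_j$ and $F\ge h_a$ we get, at $x$,
\begin{equation}\label{eq:two}
D\le\kappa\delta^2\qquad\text{and}\qquad D+\kappa\tilde m_j\le h_j-h_a.
\end{equation}
If $\rho\ge\delta$, the first inequality gives $D\le\delta$. Then $U-F\le4\delta$ and we are done.

Suppose $\rho<\delta$. Then $\rho<1$, so $(w,u)$ is $A$-thin. Put $t=\delta^2+\tilde m_j(x)$, which is at least $m_j(x)$. By \eqref{eq:two},
\[
\frac t{\delta^2}\,D=D+\frac D{\delta^2}\,\tilde m_j\le D+\kappa\tilde m_j\le h_j-h_a.
\]
If $j=a$, the right side is zero. If $j\ne a$, then $x\in L_j(t)\cap L_a(t)$, and the right side is at most $2Y_t(x)+\rho/2$. In both cases,
\[
D(x)\le\frac\delta2+2\sup_{t\ge\delta^2}\frac{\delta^2}t\,Y_t(x).
\]
Split the supremum into the ranges $2^i\delta^2\le t<2^{i+1}\delta^2$. Thinness gives
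\[
\E_n\Big(\sup_{t\ge\delta^2}\frac{\delta^2}t\,Y_t\Big)^2\le\sum_{i\ge0}4^{-i}\,\E_nY_{2^{i+1}\delta^2}^2\le\sum_{i\ge0}4^{-i}A\,2^{i+1}\delta^2=4A\delta^2.
\]
Hence $(\E_n(U-F)^2)^{1/2}\le3\delta+\delta/2+4\sqrt A\,\delta\le8\sqrt A\,\delta$.
\end{proof}

\subsection{Concentration under random swaps}

Lemma~\ref{lem:upper} controls $U-F$ only on the sample, and it may be large on fresh points. This does no harm, because we will chain along a decreasing sequence of upper bounds. The increments are then nonnegative, and for nonnegative functions the deviation we need depends only on the sample second moment.

\begin{lemma}\label{lem:swap}
Fix $n$ pairs of points. Label the two points of the $i$th pair $X_i$ and $X_i'$ in uniformly random order, independently over $i$. Let $\E_n$ and $\E_n'$ be the two resulting averages. For any fixed function $g\ge0$ and any $\lambda,z>0$,
\[
\Pr\Big(\E_ng-\E_n'g>\lambda\,\E_ng^2+\frac z{\lambda n}\Big)\le e^{-z}.
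\]
\end{lemma}

\begin{proof}
The function $\phi(y)=\log(2-e^{-y})$ has $\phi(0)=0$, $\phi'(0)=1$, and $\phi''(y)=-2e^y/(2e^y-1)^2\ge-2$ for $y\ge0$. So $\phi(y)\ge y-y^2$, that is, $e^{y-y^2}+e^{-y}\le2$.

Let $b\ge b'\ge0$ be the values of $g$ on the $i$th pair, and put $y=\lambda(b-b')\le\lambda b$. Averaged over the two orders, $\exp\big(\lambda g(X_i)-\lambda g(X_i')-\lambda^2g(X_i)^2\big)$ is at most $\frac12(e^{y-y^2}+e^{-y})\le1$. Multiply over $i$ and apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thin}}

Let $X_1',\dots,X_n'$ be a second, independent sample, with average $\E_n'$. Admissibility always refers to the first sample. The bad events below are projections of Borel sets, so they are measurable in the completed probability space.

\paragraph{Comparing the two samples}
Condition on the unordered pairs $\{X_i,X_i'\}$, and let $Z$ be their union. The order within the pairs is then as in Lemma~\ref{lem:swap}, and the families of Lemma~\ref{lem:upper} are fixed. Let $S=\lfloor\frac12\log_2n\rfloor$ and $\delta_s=2^{-s}$, so that $n^{-1/2}\le\delta_S\le2n^{-1/2}$.

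For any choice of $U_s\in\mathcal U_{\delta_s}$, $0\le s\le S$, define
\[
V_{-1}\equiv2,\qquad V_s=\min\{V_{s-1},U_s\},\qquad\Delta_s=V_{s-1}-V_s\ge0.
\]
The function $\Delta_s$ depends only on $U_0,\dots,U_s$. So it ranges over a fixed family of at most $\exp(2C_0k4^s\log n)$ functions. Put
\[
\Lambda=2C_0k\log n+\log(4/\beta),\qquad\lambda=\tfrac1{16}\sqrt{\Lambda/(An)}.
\]
Apply Lemma~\ref{lem:swap} to every possible $\Delta_s$, with parameters $4^s\lambda$ and $z=4^s\Lambda$. Except with probability $\sum_s(\beta/4)^{4^s}\le\beta/3$, all of them satisfy
\begin{equation}\label{eq:link}
\E_n\Delta_s-\E_n'\Delta_s\le4^s\lambda\,\E_n\Delta_s^2+\frac\Lambda{\lambda n}.
\end{equation}

Assume that \eqref{eq:link} holds. Take any admissible triple, and choose the $U_s$ given for it by Lemma~\ref{lem:upper}. Then $V_s\ge F$ on $Z$ for all $s$, and so $0\le\Delta_s\le V_{s-1}-F$. For $s\ge1$ this is at most $U_{s-1}-F$, and for $s=0$ it is at most $5$. In both cases $\E_n\Delta_s^2\le256A\,4^{-s}$. The right side of \eqref{eq:link} is therefore at most $32\sqrt{A\Lambda/n}$. Since $V_S=2-\sum_s\Delta_s$,
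\begin{align*}
\E_n'F-\E_nF&\le\E_n'V_S-\E_nV_S+\E_n(V_S-F)\\
&=\sum_{s=0}^S\big(\E_n\Delta_s-\E_n'\Delta_s\big)+\E_n(V_S-F)\\
&\le32(S+1)\sqrt{A\Lambda/n}+16\sqrt{A/n}\ =:\ \tau.
\end{align*}
Thus the probability that some admissible triple has $\E_n'F-\E_nF>\tau$ is at most $\beta/3$.

\paragraph{Proof of (i)}
Suppose the first sample has an admissible triple with $\E F-\E_nF>\tau+4/\sqrt n$. This $F$ takes values in $[-3,2]$, so its variance is at most $25/4$. By Chebyshev's inequality, the second sample has $\E_n'F\ge\E F-4/\sqrt n$ with probability at least $1/2$, and then $\E_n'F-\E_nF>\tau$. By Fubini's theorem, such first samples have probability at most $2\beta/3$. As $\tau+4/\sqrt n\le C\epsilon_n(A)$, this proves (i).

\paragraph{Proof of (ii)}
Let $(w,u)$ be $A$-thin. By \eqref{eq:quad} and (i), for every $\rho\in(0,2]$,
\[
-\ip{\nabla f(w)}u-\frac\rho2\ \le\ \E F\ \le\ \E_nF+C\epsilon_n(A).
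\]
As $\rho\downarrow0$, formula \eqref{eq:F} shows that
\[
F(x)\ \to\ \max_{j:\,m_j(x)=0}\ip{u_j}{x-w_j}\ \le\ \ip{u_{a(x)}}{x-w_{a(x)}}+2Y_{1/n}(x).
\]
So the limit of $\E_nF$ is at most $-\ip{\nabla f_n(w)}u+2\sqrt{A/n}$. Enlarging $C$ gives (ii).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:localproof}

Apply Theorem~\ref{thm:thin} with $A=4+8/r+16\log n$. By Lemma~\ref{lem:localthin}, every $r$-local optimum $w$ has $\nabla f_n(w)=0$, and $(w,u)$ is $A$-thin whenever $\|u\|_\infty\le1$. Maximizing over $u$ in (ii) bounds $\|\nabla f(w)\|_1$. For $w'\in B^k$ with $w'\ne w$, use (i) with $\rho=\|w'-w\|_\infty\le2$ and $u=(w'-w)/\rho$.\hfill$\blacksquare$

\section{Analysis of the spectral Lloyd's algorithm}\label{sec:alg}

\begin{lemma}[The output is thin]\label{lem:algthin}
The output $w$ of spectral Lloyd's lies in $K_n^k$ and has $\|\nabla f_n(w)\|_2\le\sqrt2/n$. For every $u$ with $\|u\|_2\le1$, the pair $(w,u)$ is $(C\log n)$-thin.
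\end{lemma}

\begin{proof}
The initialization and all candidates lie in $K_n^k$. The bound on $\nabla f_n(w)$ follows from \eqref{eq:lloyd}, because the candidate $\Lloyd(w)$ was rejected.

Fix $j$ and $t\in\mathcal T$, and let $e$ be the vector chosen for them in the last round. For each $\gamma$ tried, we have $f_n(w^\pm)\ge f_n(\Lloyd(w^\pm))\ge f_n(w)-n^{-2}$. By Lemma~\ref{lem:move}, the corresponding fraction $\theta_\gamma$ satisfies
\[
\theta_\gamma\le\frac{16t}{\gamma^2}+\frac2{n^2t}\le\frac{24t}{\gamma^2},
\]
where we used $t\ge1/n$ and $\gamma\le2$. Every value of $|\ip e{x-w_j}|$ is either below $2\sqrt t$ or lies in $[\gamma,2\gamma)$ for one of these $\gamma$. There are at most $1+\frac12\log_2n$ of them. Therefore
\[
\tfrac12\|\Sigma_{j,t}\|_{\mathrm{op}}\le e^\top\Sigma_{j,t}e\le4t+\sum_\gamma4\gamma^2\theta_\gamma\le Ct\log n.
\]
For $\|u\|_2\le1$ and $t\in\mathcal T$, it follows that
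\[
\E_nY_t^2\le\sum_ju_j^\top\Sigma_{j,t}u_j\le Ct\log n.
\]
For any $t\in[1/n,1]$, the set $\mathcal T$ meets $[t,2t)$, so monotonicity of $Y_t$ gives the same bound with twice the constant. For $t\ge1$, use $Y_t^2\le4\le4t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The empirical cost starts at most $2$ and each move lowers it by more than $n^{-2}$. So there are at most $2n^2$ moves. Each round evaluates $O(k\log^2n)$ candidates and finds $O(k\log n)$ approximate top eigenvectors, for example by running the power method from every coordinate vector. This takes polynomially many operations.

Apply Theorem~\ref{thm:thin} with $A=C\log n$ as in Lemma~\ref{lem:algthin}. Since $\|u\|_2\le1$ implies $\|u\|_\infty\le1$, maximizing over such $u$ in (ii) gives
\[
\|\nabla f(w)\|_2\le\sqrt2/n+C\epsilon_n(\log n).
\]
For the cost, use (i) with $\rho=2$ and $u=(w^0-w)/2$, together with $f_n(w)\le f_n(w^0)$.

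On a stream, consider the sum of the losses of all points seen so far. It is zero at time $k$, and each arrival raises it by at most $2$. Each move made by time $n$ lowers it by more than $1/n$. So there are at most $2n^2$ such moves. The almost sure bound follows by taking $\beta=n^{-2}$ at time $n$ and applying the Borel--Cantelli lemma.
\end{proof}

\section{Analysis of the lower bounds}\label{sec:lower}

Let $e_0,e_1,\dots$ be orthonormal vectors.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method. Put $\alpha=10^{-3}$ and $b=\frac1{20}\sqrt{k/n}$. For $s\in\{\pm1\}^k$, let $p_s$ be the law of
\[
X=\tfrac12e_G+\alpha\sigma e_0,
\]
where $G$ is uniform on $\{1,\dots,k\}$, and $\sigma\in\{\pm1\}$ has mean $bs_g$ given $G=g$. Thus there are $k$ groups, each consisting of two atoms. Given $w$, let $j(g)$ be the first index of a center nearest to $e_g/2$. Let $\hat s_g$ be the sign of $\ip{w_{j(g)}}{e_0}$, taken to be $+1$ at zero.

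\paragraph{Many signs are wrong}
If $s$ and $s'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of their samples is
\[
\frac nk\,b\log\frac{1+b}{1-b}\le\frac{3nb^2}k=\frac3{400}.
\]
By Pinsker's inequality, their total variation distance is below $0.1$. So for uniformly random $s$, each $\hat s_g$ is wrong with probability at least $0.45$. The fraction of wrong signs is then at least $0.14$ with probability at least $(0.45-0.14)/0.86>1/3$. Fix an $s$ for which this probability exceeds $1/3$.

\paragraph{Low cost isolates most groups}
Suppose $f(w)\le\min f+10^{-5}$. Since $\min f\le\alpha^2/2$, we have $f(w)\le2\cdot10^{-5}$. Call $g$ \emph{covered} if $\|w_{j(g)}-e_g/2\|\le0.1$. Each uncovered group contributes at least $(0.1-\alpha)^2/(2k)$ to the cost, so their number $N$ is at most $k/100$.

The points $e_g/2$ are more than $0.7$ apart. Hence covered groups have distinct centers $j(g)$, and $N$ spare centers remain. An atom of a covered group $g$ is assigned to a center within $0.1+2\alpha$ of $e_g/2$. This center is either $j(g)$ or a spare one, and each spare center is this close to at most one group. So at most $N$ covered groups lose an atom to a spare center. The atoms of uncovered groups enter at most $2N$ cells. For all but at most $4N\le0.04k$ groups, then, the cell of $j(g)$ contains exactly the two atoms of $g$.

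For such a group, $P_{j(g)}(w)=1/k$ and $\ip{M_{j(g)}(w)}{e_0}=\alpha bs_g$. If also $\hat s_g\ne s_g$, then $\|\nabla_{j(g)}f(w)\|\ge\alpha b/k$. So when the cost is low and at least $0.14k$ signs are wrong, $\|\nabla f(w)\|_1\ge\alpha b/10$. The theorem follows with $c=5\cdot10^{-6}$. Its last claim holds because $\|v\|_1\le\sqrt k\,\|v\|_2$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $X=(\sigma e_0+3e_I)/4$, where $\sigma$ is a uniform sign and $I$ is independent and uniform on $\{1,\dots,n^3\}$. With probability tending to one, the sampled indices are distinct and both signs occur. Then the sample mean $\bar\sigma$ of the signs has $|\bar\sigma|<1$.

Split the sample into two halves of size $n/2$, so that the first has one or two more positive signs than the second. The sums of their signs differ by some $\nu\in\{2,4\}$. Let $w_1$ and $w_2$ be the means of the two halves. For $x=(\sigma e_0+3e_I)/4$,
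\[
\ell_2(w,x)-\ell_1(w,x)=\ip x{w_1-w_2}-\frac{\|w_1\|^2-\|w_2\|^2}2=\frac{\nu(\sigma-\bar\sigma)+9\chi}{8n},
\]
where $\chi$ is $1$, $-1$ or $0$ according as $I$ occurs in the first half, the second half, or neither.

Since $|\nu(\sigma-\bar\sigma)|<8$, every sample point is strictly closer to the mean of its own half. So $w$ is a fixed point of Lloyd's method. Near $w$ the assignment is constant, and $f_n$ is a strictly convex quadratic minimized at $w$.

A fresh point has $\chi=0$ with probability $1-n^{-2}$, and it is then assigned to the first center exactly when $\sigma=1$. With $u=(e_0,-e_0)$, we obtain
\[
\|\nabla f(w)\|_1\ge\E\,\ip{u_{a(X)}}{X-w_{a(X)}}=\frac14\Big(1-\frac\nu n\Big)+O(n^{-2}).
\]
This proves the proposition.\hfill$\blacksquare$

\begin{thebibliography}{99}\small

\bibitem[Arjevani et~al.(2023)]{arjevani}
Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.

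\bibitem[arXiv:2612.45100(2027)]{optimal}
\emph{Optimal rates for learning $k$-means}. Preprint, arXiv:2612.45100, 2027.

\bibitem[Bartlett et~al.(1998)]{bartlett}
P.~Bartlett, T.~Linder and G.~Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Trans. Information Theory}, 1998.

\bibitem[Bercu and Touati(2008)]{bercu}
B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 2008.

\bibitem[Biau et~al.(2008)]{biau}
G.~Biau, L.~Devroye and G.~Lugosi. On the performance of clustering in Hilbert spaces. \emph{IEEE Trans. Information Theory}, 2008.

\bibitem[Bottou and Bengio(1995)]{bottou}
L.~Bottou and Y.~Bengio. Convergence properties of the $k$-means algorithms. \emph{NIPS}, 1995.

\bibitem[Carl and Stephani(1990)]{carl}
B.~Carl and I.~Stephani. \emph{Entropy, Compactness and the Approximation of Operators}. Cambridge University Press, 1990.

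\bibitem[Dasgupta et~al.(2022)]{dms}
S.~Dasgupta, G.~Mahajan and G.~So. Convergence of online $k$-means. arXiv:2202.10640, 2022.

\bibitem[Davis and Drusvyatskiy(2022)]{davis}
D.~Davis and D.~Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. \emph{Mathematics of Operations Research}, 2022.

\bibitem[Fefferman et~al.(2016)]{fefferman}
C.~Fefferman, S.~Mitter and H.~Narayanan. Testing the manifold hypothesis. \emph{J. American Mathematical Society}, 2016.

\bibitem[Foster et~al.(2018)]{foster}
D.~Foster, A.~Sekhari and K.~Sridharan. Uniform convergence of gradients for non-convex learning and optimization. \emph{NeurIPS}, 2018.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optimization}, 2013.

\bibitem[Graf and Luschgy(2000)]{graf}
S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.

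\bibitem[Lederman et~al.(2026)]{lederman}
R.~Lederman, D.~Silva-S\'anchez, Z.~Chen, G.~Mordant, A.~Balanov and T.~Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

\bibitem[Levrard(2015)]{levrard}
C.~Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. \emph{Annals of Statistics}, 2015.

\bibitem[Lloyd(1982)]{lloyd}
S.~Lloyd. Least squares quantization in PCM. \emph{IEEE Trans. Information Theory}, 1982.

\bibitem[MacQueen(1967)]{macqueen}
J.~MacQueen. Some methods for classification and analysis of multivariate observations. \emph{Fifth Berkeley Symposium}, 1967.

\bibitem[Mei et~al.(2018)]{mei}
S.~Mei, Y.~Bai and A.~Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 2018.

\bibitem[Novikoff(1962)]{novikoff}
A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.

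\bibitem[Ossiander(1987)]{ossiander}
M.~Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability}, 1987.

\bibitem[Pisier(1981)]{pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.

\bibitem[Pokojovy et~al.(2026)]{pokojovy}
M.~Pokojovy, J.~M.~Jobe and S.~Lacoste-Julien. Lloyd's $K$-means clustering algorithm is Frank-Wolfe in disguise. arXiv:2607.25190, 2026.

\bibitem[Pollard(1981)]{pollard}
D.~Pollard. Strong consistency of $k$-means clustering. \emph{Annals of Statistics}, 1981.

\bibitem[Rose(1998)]{rose}
K.~Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. \emph{Proceedings of the IEEE}, 1998.

\bibitem[Shawe-Taylor et~al.(1998)]{shawe}
J.~Shawe-Taylor, P.~Bartlett, R.~Williamson and M.~Anthony. Structural risk minimization over data-dependent hierarchies. \emph{IEEE Trans. Information Theory}, 1998.

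\bibitem[Tang and Monteleoni(2017)]{tang}
C.~Tang and C.~Monteleoni. Convergence rate of stochastic $k$-means. \emph{AISTATS}, 2017.

\bibitem[Telgarsky and Vattani(2010)]{telgarsky}
M.~Telgarsky and A.~Vattani. Hartigan's method: $k$-means clustering without Voronoi. \emph{AISTATS}, 2010.

\end{thebibliography}
\end{document}
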